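\documentclass{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ZB}{Z_{\mathrm{B}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Partition Function of Log-supermodular Graphical Models\\ Beyond Graph Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruozzi proved that a binary graphical model $G$ with log-supermodular potentials satisfies $Z(H)\leq Z(G)^k$ for each of its $k$-covers $H$, and deduced that the Bethe approximation is a lower bound. We show that the covering map is not needed. Suppose that the variables of $G$ fall into classes of interchangeable variables, which interact in pairs or as whole classes. Then the inequality holds for every model $H$ that has the same degrees as $G$, type by type, and no repeated edge. Here $k$ is the ratio of the sizes and need not be an integer. Classes of size one give Ruozzi's theorem. As a consequence, if the permutation matrices that define a cover of an attractive pairwise model are replaced by doubly stochastic matrices with entries at most $1/d$, then $Z(G)$ can be replaced by a smaller constant, which we determine exactly. The proof rests on a new product inequality for hypergraphs with convex energies.
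\end{abstract}

\section{Introduction}

The partition function $Z(G)$ of a graphical model is hard to compute, and methods such as belief propagation estimate it from the local structure of the model. It is therefore natural to ask how large or how small $Z$ can be once the local structure is fixed. For binary models with log-supermodular potentials, Ruozzi \cite{ruozzi12} proved that
\begin{equation}
Z(H)\leq Z(G)^k \label{eq:main}
\end{equation}
whenever $H$ is a $k$-cover of $G$. Together with a theorem of Vontobel \cite{vontobel}, this shows that the Bethe partition function is at most $Z(G)$, as Sudderth, Wainwright, and Willsky \cite{sww} had conjectured for pairwise models. The inequality was later carried over to the ferromagnetic Potts model and to some homomorphism problems \cite{ruozzi13}, and the Bethe bound to continuous variables \cite{ruozzi17}. Weller and Jebara \cite{weller} gave another proof of the pairwise Bethe bound. Watanabe \cite{watanabe} recently proved a coefficientwise form of \eqref{eq:main} for independent sets in certain bipartite graphs. In each of these versions of \eqref{eq:main}, $H$ is a cover of $G$.

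When $G$ has symmetries, a model can look exactly like $G$ around every node without covering it. For example, every cubic graph has the same universal cover as $K_4$, but a cubic graph on ten vertices cannot cover $K_4$. A few instances of \eqref{eq:main} are known in this setting. Kahn \cite{kahn01} and Galvin and Tetali \cite{galvin} treated the case in which $G$ is a complete bipartite graph, and Kahn \cite{kahn02} extended his bound to antichains in graded posets. Sah, Sawhney, Stoner, and Zhao \cite{sssz} treated the case in which $G$ is a clique with a ferromagnetic interaction. The results of \cite{galvin, sssz} allow more than two states, and those of \cite{sssz} allow irregular graphs, but they concern pairwise interactions and these particular graphs $G$.

Our main result, Theorem \ref{thm:main}, proves \eqref{eq:main} without a covering map for binary log-supermodular models with any number of classes of interchangeable variables. The classes may have any sizes and any pattern of interaction, including interactions of higher order. The theorem contains Ruozzi's cover inequality, which is the case of classes of size one. It also contains the binary, attractive, regular cases of the complete bipartite bound and of the clique bound. The gain over \cite{ruozzi12} comes from classes of size greater than one, but it has a consequence for pairwise models with no symmetry at all. If each edge of a cover is spread over at least $d$ sheets, then $Z(G)$ in \eqref{eq:main} can be replaced by an optimal constant $Z_d(G)$, where $Z(G)=Z_1(G)>Z_2(G)>\cdots$ unless the variables are independent.

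The main new tool is a bound on the partition function of a uniform hypergraph by a product with one term for each vertex, which we prove in Section \ref{sec:product}. In Section \ref{sec:blocks}, we use it to obtain an analog of Ruozzi's variant of the ``four functions'' theorem in which single variables are replaced by overlapping blocks. Section \ref{sec:main} contains the main theorem and its consequences, among them the exact worst case of the Bethe approximation over all models with the local structure of $G$. It ends with examples showing that the hypotheses are needed.

\section{Graphical Models with Interchangeable Variables}

A graphical model $G$ consists of finitely many variables with values in $\{0,1\}$, a nonnegative unary potential for each variable, and a finite list of further nonnegative potentials, each attached to a set of variables. We write $f^G$ for the product of all the potentials and $Z(G)=\sum_x f^G(x)$. The factor graph joins each potential in the list to its variables. For a set $B$ of variables, $x(B)$ denotes $\sum_{i\in B}x_i$. For a binary vector $y$, $|y|$ denotes its number of ones.

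A real function $F$ is supermodular if $F(x)+F(y)\leq F(x\wedge y)+F(x\vee y)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. A nonnegative function $\psi$ is log-supermodular if $\psi(x)\psi(y)\leq\psi(x\wedge y)\psi(x\vee y)$. We call a model log-supermodular if each of its potentials is.

\begin{definition}
A \textbf{block model} $G$ has its variables divided into classes $V_1,\ldots,V_n$ of sizes $d_1,\ldots,d_n\geq1$, and has the following potentials.
\begin{enumerate}
\item Every variable of $V_v$ has the same unary potential $\phi_v$.
\item For each member $\alpha$ of a finite list $\mathcal{A}$ of nonempty subsets of $\{1,\ldots,n\}$, there are $\mu_\alpha\geq 1$ copies of a potential $\psi_\alpha$ attached to $\bigcup_{v\in\alpha}V_v$. This potential is invariant under permutations within each class.
\item For each member $e=\{u,v\}$ of a finite list $\mathcal{E}$ of pairs of classes, a potential $\psi_e$ is attached to every pair of distinct variables, one from $V_u$ and one from $V_v$. We allow $u=v$, in which case $e$ is called a loop and $\psi_e$ is symmetric.
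\end{enumerate}
\end{definition}

Every graphical model is a block model with classes of size one. The Ising model on a complete multipartite graph, with fields and couplings that depend only on the parts, is a block model whose classes are the parts.

\subsection{Covers and Pseudo-covers}

A model $H$ is a $k$-cover of $G$ if there is a $k$-to-one homomorphism from the factor graph of $H$ onto that of $G$ which is bijective on every neighborhood, and the potentials of $H$ are copied from $G$ along this map. The next definition keeps the degrees and discards the map.

\begin{definition}\label{def:pseudo}
Let $G$ be a block model and let $k>0$ be rational. A model $H$ is a \textbf{$k$-pseudo-cover} of $G$ if its variables are divided into classes $W_1,\ldots,W_n$ with $|W_v|=kd_v$ and its potentials are the following.
\begin{enumerate}
\item Every variable of $W_v$ has the unary potential $\phi_v$.
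\item For each $\alpha\in\mathcal{A}$, there are $k\mu_\alpha$ copies of $\psi_\alpha$. For each $v\in\alpha$, every copy is attached to $d_v$ distinct variables of $W_v$, and every variable of $W_v$ belongs to exactly $\mu_\alpha$ copies.
\item For each $e=\{u,v\}\in\mathcal{E}$, the potential $\psi_e$ is attached to the edges of a simple graph $E_e$. If $u\neq v$, this graph is bipartite between $W_u$ and $W_v$, with degree $d_v$ on $W_u$ and degree $d_u$ on $W_v$. If $u=v$, it is a $(d_v-1)$-regular graph on $W_v$.
\end{enumerate}
\end{definition}

Every $k$-cover is a $k$-pseudo-cover, and the two notions agree when all $d_v$ and $\mu_\alpha$ equal one. In general they differ. The pseudo-covers of $K_{d,d,d}$, for example, are all the simple tripartite graphs in which every vertex has $d$ neighbors in each of the other two parts. These exist with parts of any size $N\geq d$, whereas a cover requires $d$ to divide $N$.

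\subsection{The Bethe Partition Function}

For a model with unary potentials $\phi_i$ and further potentials $\psi_\beta$, let $\tau$ range over the families of probability distributions $\tau_i(x_i)$ and $\tau_\beta(x_\beta)$ in which $\tau_i$ is a marginal of $\tau_\beta$ whenever $i\in\beta$. The Bethe partition function is given by
\[
\log \ZB(G)=\max_\tau\Big\{\sum_i \mathbb{E}_{\tau_i}\log\frac{\phi_i}{\tau_i}+\sum_\beta \mathbb{E}_{\tau_\beta}\log\frac{\psi_\beta\prod_{i\in\beta}\tau_i}{\tau_\beta}\Big\}.
\]
It is tied to covers by the following two results.

\begin{theorem}[Vontobel {\cite[Theorem 33]{vontobel}}]\label{thm:vontobel}
Let $\langle Z\rangle_M$ be the average of the partition function over the $M$-covers of $G$. Then $\ZB(G)=\limsup_{M\to\infty}\langle Z\rangle_M^{1/M}$.
\end{theorem}

\begin{theorem}[Ruozzi {\cite[Theorem 4.1 and Corollary 4.2]{ruozzi12}}]\label{thm:ruozzi}
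If $G$ is log-supermodular, then $Z(H)\leq Z(G)^k$ for every $k$-cover $H$ of $G$, and $\ZB(G)\leq Z(G)$.
\end{theorem}

Our aim is to extend Theorem \ref{thm:ruozzi} to pseudo-covers. Its proof splits the variables of $H$ into $k$ copies of the variable set of $G$ and sorts the $k$ copies of each variable. A pseudo-cover has no such splitting compatible with its potentials. We will instead sort the numbers of ones that the potentials see in each class.

\section{Directional Convexity and Related Results}

A box is a set of the form $\prod_p\{0,\ldots,d_p\}$. The following notion is standard in the theory of stochastic orders; see, for example, \cite{muller}.

\begin{definition}
A real function $F$ on a box is \textbf{directionally convex} if
\[F(c+a)+F(c+b)\leq F(c)+F(c+a+b)\]
for all nonnegative integer vectors $a,b,c$ such that $c+a+b$ lies in the box.
\end{definition}

Such a function is supermodular, and on $\{0,1\}^n$ the two notions coincide. Directional convexity is preserved by sums, by fixing some coordinates, and by linear substitutions with nonnegative integer coefficients. Moreover, $F$ is directionally convex if and only if $F((|y_p|)_p)$ is a supermodular function of the binary vectors $y_p\in\{0,1\}^{d_p}$. For the ``if'' direction, represent $c_p$, $a_p$, and $b_p$ by disjoint sets of coordinates of $y_p$.

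By the four functions theorem \cite{ad}, marginals of log-supermodular functions are log-supermodular (see \cite[Lemma 3.2]{ruozzi12}). With the equivalence above, this gives the following lemma.

\begin{lemma}\label{lem:marginal}
If $F(c,x)$ is directionally convex and $x$ ranges over binary vectors, then $\log\sum_x e^{F(c,x)}$ is directionally convex in $c$.
\end{lemma}

Next we recall the greedy construction of Edmonds \cite{edmonds}. A maximal chain in a box goes from $0$ to the top element, raising one coordinate by one at each step. The \emph{greedy vector} of $F$ along the chain has as its entry $a_{p,r}$ the increment of $F$ at the step that raises coordinate $p$ from $r-1$ to $r$.

\begin{lemma}\label{lem:greedy}
Let $a$ be a greedy vector of a directionally convex function $F$. Then $a_{p,r}$ is nondecreasing in $r$, and
\[F(c)\leq F(0)+\sum_p\sum_{r=1}^{c_p}a_{p,r}\]
for all $c$, with equality on the chain.
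\end{lemma}
\begin{proof}
The increments of $F$ are nondecreasing functions of the point at which they are taken, which gives the first claim. Now let $b$ run along the chain. The point $c\wedge b$ moves exactly at the steps $(p,r)$ with $r\leq c_p$. At such a step $F(c\wedge b)$ increases by at most $a_{p,r}$, since $c\wedge b\leq b$. If $c$ is on the chain, then $c\wedge b=b$ at all of these steps.
\end{proof}

For a list $y_1,\ldots,y_L$ of reals and $s\in(0,1]$, let $y^*(s)$ be the $\lceil sL\rceil$-th largest member of the list. For a list of vectors, define $y^*(s)$ coordinatewise. A nonempty list of $d$-element subsets of a finite set $W$ is \emph{regular} if every element of $W$ lies in the same number of its members. We need two classical rearrangement inequalities \cite{lorentz, marshall}.

\begin{lemma}\label{lem:sort}
\begin{enumerate}
\item[(a)] If $F$ is supermodular on a sublattice of $\R^m$ that contains $y_1,\ldots,y_L$, then $\frac1L\sum_\ell F(y_\ell)\leq\int_0^1F(y^*(s))\,ds$.
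\item[(b)] Let $B_1,\ldots,B_L$ be a regular list of $d$-subsets of $W$, let $t\in\R^W$, and let $q_\ell=\frac1d\sum_{i\in B_\ell}t_i$. Then $\int_0^1 b(s)q^*(s)\,ds\leq\int_0^1 b(s)t^*(s)\,ds$ for every nonincreasing step function $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A sorting network sorts all coordinates at once by steps that replace two vectors with their maximum and minimum. No such step decreases the sum.

(b) We have $\int_0^s q^*=\min_{\xi\in\R}\{s\xi+\frac1L\sum_\ell(q_\ell-\xi)_+\}$, and similarly for $t$. Convexity and regularity then give $\int_0^sq^*\leq\int_0^st^*$, with equality at $s=1$. Finally, $b$ is almost everywhere a constant plus a nonnegative combination of indicators of intervals $(0,s]$.
\end{proof}

\subsection{A Product Inequality for Hypergraphs}\label{sec:product}

In this section we bound a partition function by a product over its variables. The term for a variable $i$ comes from a model on $d$ copies of $i$ that carries all the potentials touching $i$. We first show how to divide the logarithm of such a term among the potentials. The division depends on the weight $\lambda$ of the state $0$, and a dot denotes the derivative in $\lambda$.

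\begin{lemma}\label{lem:split}
Let $I$ be a nonempty finite set. For $\beta\in I$, let $g_\beta:\{0,\ldots,d\}\to\R$ be convex with $g_\beta(0)=0$, and put
\[z_m(\lambda)=\sum_{c=0}^m\binom mc\lambda^{m-c}\exp\Big(\sum_{\beta\in I}g_\beta(c)\Big)\qquad(0\leq m\leq d,\ \lambda\geq0).\]
There are functions $g_\beta(m,\lambda)$, continuously differentiable in $\lambda\geq 0$, such that:
\begin{enumerate}
\item[(a)] $g_\beta(m,0)=g_\beta(m)$, $g_\beta(0,\lambda)=0$, and $\sum_\beta g_\beta(m,\lambda)=\log z_m(\lambda)$;
\item[(b)] $\rho_\beta(m,\lambda):=\dot g_\beta(m,\lambda)/m$ is nonincreasing in $m\in\{1,\ldots,d\}$;
\item[(c)] for every choice of numbers $m_\beta\in\{1,\ldots,d\}$,
\[\exp\Big(-\sum_\beta\big[g_\beta(m_\beta,\lambda)-g_\beta(m_\beta-1,\lambda)\big]\Big)\leq\sum_\beta\rho_\beta(m_\beta,\lambda).\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h_m=\log z_m-\log z_{m-1}$. Since $\dot z_m=mz_{m-1}$, the derivative of $\log z_m$ is $me^{-h_m}$. For $2\leq l\leq d$ put
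\[\omega_l=\int_0^1\exp\big(-h_{l-1}-s(h_l-h_{l-1})\big)\,ds>0,\]
so that
\begin{equation}
e^{-h_m}=e^{-h_1}-\sum_{l=2}^m\omega_l\,(h_l-h_{l-1}).\label{eq:telescope}
\end{equation}
The $h_m$ and $\omega_l$ are known continuous functions of $\lambda$. Set $g_\beta(0,\lambda)=0$, and for $m\geq1$ define $g_\beta(m,\lambda)$ by the initial values $g_\beta(m)$ and the linear differential equations
\begin{equation}
\dot g_\beta(m,\lambda)=m\Big(\frac{e^{-h_1}}{|I|}-\sum_{l=2}^m\omega_l\,\kappa_{\beta,l}\Big),\label{eq:ode}
\end{equation}
where $\kappa_{\beta,l}=g_\beta(l,\lambda)-2g_\beta(l-1,\lambda)+g_\beta(l-2,\lambda)$. The solution exists for all $\lambda\geq0$. By \eqref{eq:telescope}, the functions $\sum_\beta g_\beta(m,\lambda)$ and $\log z_m(\lambda)$ solve the same linear system with the same initial values. This proves (a). In particular, $\sum_\beta\kappa_{\beta,l}=h_l-h_{l-1}$.

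Taking second differences in \eqref{eq:ode} gives
\[\dot\kappa_{\beta,m}=-m\,\omega_m\kappa_{\beta,m}+(m-2)\,\omega_{m-1}\kappa_{\beta,m-1},\]
where the last term is absent for $m=2$. By convexity, $\kappa_{\beta,m}\geq0$ at $\lambda=0$. An integrating factor and induction on $m$ show that $\kappa_{\beta,m}\geq0$ for all $\lambda$. Now (b) follows from \eqref{eq:ode}.

For (c), put $y_l=\sum_{\beta:\,m_\beta\geq l}\kappa_{\beta,l}$ and $Y_l=h_1+y_2+\cdots+y_l$. Then $0\leq y_l\leq h_l-h_{l-1}$, and hence $Y_l\leq h_l$. The left side of (c) is $e^{-Y_d}$, and the right side is $e^{-Y_1}-\sum_{l=2}^d\omega_ly_l$. The claim follows by summing
\[e^{-Y_{l-1}}-e^{-Y_l}=y_l\int_0^1e^{-Y_{l-1}-sy_l}\,ds\geq y_l\,\omega_l\]
over $2\leq l\leq d$.
\end{proof}

\begin{theorem}\label{thm:product}
Let $W$ be a finite set and $\theta\in\R^W$. Let $\mathcal{B}$ be any finite list of $d$-subsets of $W$, each with its own convex function $g_B:\{0,\ldots,d\}\to\R$. Let $(E_e)$ be a finite list of simple $(d-1)$-regular graphs on $W$ with weights $J_e\geq0$, and put $J=\sum_eJ_e$. Then
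\begin{multline*}
\sum_{x\in\{0,1\}^W}\exp\Big(\sum_i\theta_ix_i+\sum_{B\in\mathcal{B}}g_B(x(B))+\sum_eJ_e\sum_{ij\in E_e}x_ix_j\Big)\\
\leq\prod_{i\in W}\bigg[\sum_{m=0}^d\binom dm\exp\Big(\theta_im+\sum_{B\ni i}g_B(m)+J\binom m2\Big)\bigg]^{1/d}.
\end{multline*}
\end{theorem}

With one graph and no sets $B$, this is the regular two-spin case of \cite[Theorems 1.14 and 5.1]{sssz}. With no graphs, it follows from Finner's inequality \cite{finner} in the special case where each $e^{g_B}$ is a mixture of geometric sequences. From \cite{sssz} we take the plan of proving a stronger statement, with irregular degrees and a separate field at each vertex, by deleting one vertex at a time. Here the stronger statement is built from Lemma \ref{lem:split}, and the vertex is chosen at a point where the inequality would fail by the largest amount.

\begin{proof}
Adding a constant to $g_B$ scales both sides equally, so we may assume that $g_B(0)=0$. Let $I(i)$ consist of the members of $\mathcal{B}$ that contain $i$ together with all the graph indices $e$. A vertex with $I(i)=\emptyset$ contributes the same factor to both sides and can be removed. For $\beta\in I(i)$, let $N_\beta(i)=B$ if $\beta$ is a set $B$. If $\beta$ is a graph index $e$, let $N_\beta(i)$ be the closed neighborhood of $i$ in $E_e$ and let $g_\beta(m)=J_e\binom m2$. In both cases $|N_\beta(i)|=d$, and $j\in N_\beta(i)$ implies that $\beta\in I(j)$ and $i\in N_\beta(j)$.

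For $S\subseteq W$ and $\lambda\in[0,\infty)^W$, define
\[U(S)=\sum_Bg_B(|B\cap S|)+\sum_eJ_e\,|\{ij\in E_e:i,j\in S\}|,\qquad
Z_S(\lambda)=\sum_{T\subseteq S}e^{U(T)}\prod_{i\in S\setminus T}\lambda_i.\]
Then $Z_S>0$, and $\partial Z_S/\partial\lambda_i=Z_{S\setminus i}$ for $i\in S$. For each $i$, apply Lemma \ref{lem:split} to the functions $g_\beta$ with $\beta\in I(i)$, and call the results $g_{i,\beta}$ and $\rho_{i,\beta}$. Put
\[w_{i,\beta}(m)=\frac{g_{i,\beta}(m,\lambda_i)}{m},\qquad Q_S(\lambda)=\sum_{i\in S}\sum_{\beta\in I(i)}w_{i,\beta}\big(|N_\beta(i)\cap S|\big).\]
We claim that
\begin{equation}
\log Z_S(\lambda)\leq Q_S(\lambda)\quad\text{for all $S$ and $\lambda$.}\label{eq:claim}
\end{equation}
The theorem follows by taking $S=W$ and $\lambda_i=e^{-\theta_i}$, using Lemma \ref{lem:split}(a), and adding $\sum_i\theta_i$ to both sides.

We prove \eqref{eq:claim} by induction on $|S|$. Both sides vanish for $S=\emptyset$. Fix a nonempty $S$ and write $m_{i,\beta}=|N_\beta(i)\cap S|$. If $\lambda$ vanishes on $S$, then both sides equal $U(S)$. Indeed, a set $B$ that meets $S$ in $m\geq1$ points contributes $m\cdot g_B(m)/m$ to $Q_S$, and a graph contributes $\sum_{i\in S}J_e(m_{i,e}-1)/2$.

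Suppose that \eqref{eq:claim} fails at some point $\lambda^0$. Let $\lambda$ maximize $\log Z_S-Q_S$ over $\prod_i[0,\lambda^0_i]$. Then $Z_S>e^{Q_S}$ at $\lambda$, and so the set $S_+=\{i\in S:\lambda_i>0\}$ is nonempty. For $i\in S$ put
\[\delta_{i,\beta}=w_{i,\beta}(m_{i,\beta})-w_{i,\beta}(m_{i,\beta}-1)\]
if $m_{i,\beta}\geq2$, and $\delta_{i,\beta}=0$ otherwise. Then
\[g_{i,\beta}(m_{i,\beta},\lambda_i)-g_{i,\beta}(m_{i,\beta}-1,\lambda_i)=w_{i,\beta}(m_{i,\beta})+(m_{i,\beta}-1)\delta_{i,\beta}.\]
Deleting $i$ from $S$ removes its own terms from $Q_S$, and lowers $m_{j,\beta}$ by one for each of the other $m_{i,\beta}-1$ vertices $j\in N_\beta(i)\cap S$. Therefore
\begin{equation}
Q_S-Q_{S\setminus i}=\sum_{\beta\in I(i)}\big[g_{i,\beta}(m_{i,\beta},\lambda_i)-g_{i,\beta}(m_{i,\beta}-1,\lambda_i)\big]+\Delta_i,\label{eq:delete}
\end{equation}
where
\[\Delta_i=\sum_{\beta\in I(i)}\ \sum_{j\in N_\beta(i)\cap S,\ j\neq i}(\delta_{j,\beta}-\delta_{i,\beta}).\]

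We show that $\sum_{i\in S_+}\Delta_i\geq0$. The terms with both $i$ and $j$ in $S_+$ cancel in pairs. Consider a term with $i\in S_+$ and $\lambda_j=0$. By Lemma \ref{lem:split}(b), $\delta_{i,\beta}$ is a nonincreasing function of $\lambda_i$. Its value at $\lambda_i=0$ equals $\delta_{j,\beta}$: if $\beta$ is a set, then $m_{i,\beta}=m_{j,\beta}$, and if $\beta$ is a graph index $e$, then both values are $J_e/2$. So the term is nonnegative.

Hence $\Delta_i\geq0$ for some $i\in S_+$. For this $i$, the induction hypothesis, \eqref{eq:delete}, and Lemma \ref{lem:split}(c) give
\[\frac{\partial\log Z_S}{\partial\lambda_i}=\frac{Z_{S\setminus i}}{Z_S}<e^{Q_{S\setminus i}-Q_S}\leq\sum_{\beta\in I(i)}\rho_{i,\beta}(m_{i,\beta},\lambda_i)=\frac{\partial Q_S}{\partial\lambda_i}.\]
Since $\lambda_i>0$, we can increase $\log Z_S-Q_S$ by decreasing $\lambda_i$ slightly. This contradicts the choice of $\lambda$.
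\end{proof}

\subsection{A ``Four Functions'' Type Theorem for Blocks}\label{sec:blocks}

Ruozzi's variant of the four functions theorem \cite[Section 3.1]{ruozzi12} turns a pointwise inequality between a function and a sorted product into an inequality between their sums. We prove a statement of the same kind for counts on blocks. As in \cite{ruozzi12}, we first treat one class and then sum out the classes one at a time.

Let $P$ be a finite index set, possibly empty. For each $p\in P$, let $B_{p,1},\ldots,B_{p,L_p}$ be a regular list of subsets of some class of variables. An \emph{array} is a family of integers $c=(c_{p,\ell})$ with $0\leq c_{p,\ell}\leq|B_{p,\ell}|$. We write $c^*(s)=(c_p^*(s))_{p\in P}$, where $c_p^*$ is the rearrangement of the list $c_{p,1},\ldots,c_{p,L_p}$. An assignment $x$ defines the array $c[x]=(x(B_{p,\ell}))$.

\begin{lemma}\label{lem:oneclass}
Let $|W|=kd$, and let all the lists consist of $d$-subsets of $W$. Let $\gamma$ be a directionally convex function of arrays. For $s\in(0,1]$, let $F_s$ be a directionally convex function on $\{0,\ldots,d\}^P$. Assume that $F_s$ is a step function of $s$, that each of its coordinate increments is nonincreasing in $s$, and that
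\begin{equation}
\gamma(c)\leq k\int_0^1F_s(c^*(s))\,ds\quad\text{for all arrays $c$.}\label{eq:hyp1}
\end{equation}
Let $E_e$, $J_e$, and $J$ be as in Theorem \ref{thm:product}. Let $\theta=\sum_j\theta^{j}$ be a finite sum of vectors in $\R^W$, and put $\eta(s)=\sum_j(\theta^{j})^*(s)$. Then
\begin{multline*}
\log\sum_{x\in\{0,1\}^W}\exp\Big(\gamma(c[x])+\sum_i\theta_ix_i+\sum_eJ_e\sum_{ij\in E_e}x_ix_j\Big)\\
\leq k\int_0^1\log\sum_{m=0}^d\binom dm\exp\Big(F_s(m\one)+\eta(s)m+J\binom m2\Big)\,ds.
\end{multline*}
\end{lemma}

The proof replaces $\gamma$ with a well-chosen sum of convex functions of single counts, in the spirit of Frank's separation theorem \cite{frank}, and then applies Theorem \ref{thm:product}.

\begin{proof}
Let $\mathcal{K}$ be the convex hull of the greedy vectors $a=(a_{p,\ell,r})$ of $\gamma$. By Lemma \ref{lem:greedy}, for each $a\in\mathcal{K}$ the functions $g_{p,\ell}(m)=\sum_{r\leq m}a_{p,\ell,r}$ are convex and $\gamma(c)\leq\gamma(0)+\sum_{p,\ell}g_{p,\ell}(c_{p,\ell})$. By Theorem \ref{thm:product}, the left side of the desired inequality is at most $\gamma(0)+\Phi(a)$, where
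\[\Phi(a)=\frac1d\sum_{i\in W}\log\sum_{m=0}^d\binom dm\exp\Big(\theta_im+J\binom m2+\sum_{(p,\ell):\,i\in B_{p,\ell}}g_{p,\ell}(m)\Big).\]
Fix $a$ minimizing $\Phi$ on $\mathcal{K}$. Let $\nu_i$ be the probability distribution on $\{0,\ldots,d\}$ proportional to the terms of the $i$-th inner sum. For $1\leq r\leq d$ put
\[t_{i,r}=\nu_i(\{r,\ldots,d\}),\qquad q_{p,\ell,r}=\frac1d\sum_{i\in B_{p,\ell}}t_{i,r}.\]
Then $q$ is the gradient of $\Phi$ at $a$, so $\langle a,q\rangle\leq\langle a',q\rangle$ for all $a'\in\mathcal{K}$.

A point $t$ of the lattice $\Lambda=\{1\geq t_1\geq\cdots\geq t_d\geq0\}$ corresponds to the distribution $\nu(m)=t_m-t_{m+1}$, where $t_0=1$ and $t_{d+1}=0$. Define
\[\mathcal{S}(t)=\sum_{m=0}^d\nu(m)\Big[\log\binom dm+J\binom m2-\log\nu(m)\Big].\]
This is a sum of concave functions of the differences $t_m-t_{m+1}$, so it is supermodular on $\Lambda$. Writing $t_i=(t_{i,r})_r$, we have from the definition of $\nu_i$ that
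\begin{equation}
\Phi(a)=\langle a,q\rangle+\frac1d\sum_{i\in W}\Big[\mathcal{S}(t_i)+\theta_i\sum_rt_{i,r}\Big].\label{eq:phi}
\end{equation}
Let $t^*(s)\in\Lambda$ be the rearrangement of the list $(t_i)_{i\in W}$, and let $\nu^s$ be the corresponding distribution. Apply Lemma \ref{lem:sort}(a) to $\mathcal{S}$ and to each product $\theta^j_it_{i,r}$. Since $|W|=kd$, this gives
\begin{equation}
\frac1d\sum_{i\in W}\Big[\mathcal{S}(t_i)+\theta_i\sum_rt_{i,r}\Big]\leq k\int_0^1\big[\mathcal{S}(t^*(s))+\eta(s)\,\mathbb{E}_{m\sim\nu^s}m\big]\,ds.\label{eq:entropy}
\end{equation}

It remains to bound $\gamma(0)+\langle a,q\rangle$. The numbers $q_{p,\ell,r}$ lie in $[0,1]$ and are nonincreasing in $r$. So for each $\xi\in(0,1)$ there is an array $c^\xi$ such that $c^\xi_{p,\ell}\geq r$ exactly when $q_{p,\ell,r}>\xi$. These arrays form a chain. Extend it to a maximal chain, with greedy vector $a'$. The equality case of Lemma \ref{lem:greedy} and \eqref{eq:hyp1} give
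\[\gamma(0)+\langle a,q\rangle\leq\gamma(0)+\langle a',q\rangle=\int_0^1\gamma(c^\xi)\,d\xi\leq k\int_0^1\!\!\int_0^1F_s\big((c^\xi)^*(s)\big)\,d\xi\,ds.\]
Fix a maximal chain in $\{0,\ldots,d\}^P$ that passes through all the points $m\one$, and let $b_{p,r}(s)$ be the greedy vector of $F_s$ along it. Each $b_{p,r}$ is a nonincreasing step function, and $\sum_pb_{p,r}(s)=F_s(r\one)-F_s((r-1)\one)$. Let $q^*_{p,r}$ be the rearrangement of the list $(q_{p,\ell,r})_\ell$. Then $(c^\xi)^*_p(s)\geq r$ exactly when $q^*_{p,r}(s)>\xi$. Using Lemma \ref{lem:greedy} and then Lemma \ref{lem:sort}(b), we obtain
\begin{align}
\gamma(0)+\langle a,q\rangle&\leq k\int_0^1\Big[F_s(0)+\sum_{p,r}b_{p,r}(s)\,q^*_{p,r}(s)\Big]ds\nonumber\\
&\leq k\int_0^1\Big[F_s(0)+\sum_{p,r}b_{p,r}(s)\,t^*_r(s)\Big]ds
=k\int_0^1\mathbb{E}_{m\sim\nu^s}F_s(m\one)\,ds.\label{eq:energy}
\end{align}
By \eqref{eq:phi}, \eqref{eq:entropy}, and \eqref{eq:energy},
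\[\gamma(0)+\Phi(a)\leq k\int_0^1\mathbb{E}_{m\sim\nu^s}\log\frac{\binom dm\exp\big(F_s(m\one)+\eta(s)m+J\binom m2\big)}{\nu^s(m)}\,ds.\]
Jensen's inequality, applied for each $s$, completes the proof.
\end{proof}

For several classes, let $W_1,\ldots,W_n$ be disjoint sets with $|W_v|=kd_v$, and let the graphs $E_e$, $e\in\mathcal{E}$, be as in Definition \ref{def:pseudo}. Given reals $\theta_v$ and weights $J_e\geq0$, define
\begin{align*}
U^H(x)&=\sum_v\theta_v\,x(W_v)+\sum_{e\in\mathcal{E}}J_e\sum_{ij\in E_e}x_ix_j,\\
U^G(y)&=\sum_v\theta_v|y_v|+\sum_{e=\{u,v\},\,u\neq v}J_e|y_u||y_v|+\sum_{e\text{ a loop at }v}J_e\binom{|y_v|}2,
\end{align*}
where $x$ is a binary assignment to $\bigcup_vW_v$ and $y=(y_v)$ with $y_v\in\{0,1\}^{d_v}$.

\begin{theorem}\label{thm:blocks}
For each $p\in P$, let $v(p)$ be a class and let $(B_{p,\ell})_\ell$ be a regular list of $d_{v(p)}$-subsets of $W_{v(p)}$. Let $\gamma$ be a directionally convex function of arrays, and let $F$ be a directionally convex function on $\prod_p\{0,\ldots,d_{v(p)}\}$. If
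\[\gamma(c)\leq k\int_0^1F(c^*(s))\,ds\]
for all arrays $c$, then
\[\sum_x\exp\big(\gamma(c[x])+U^H(x)\big)\leq\Big[\sum_y\exp\Big(F\big((|y_{v(p)}|)_p\big)+U^G(y)\Big)\Big]^k.\]
\end{theorem}
\begin{proof}
We use induction on $n$. For $n=0$, the functions $\gamma$ and $F$ are constants and the conclusion is the hypothesis.

Let $n\geq1$, let $P_n=\{p:v(p)=n\}$, and let $P'=P\setminus P_n$. Let $\mathcal{L}$ be the list of loops at $n$, and put $J=\sum_{e\in\mathcal{L}}J_e$. Let $P''$ be the list of pairs $e=\{u,n\}\in\mathcal{E}$ with $u<n$. We treat each such pair as a new index with $v(e)=u$. Its list $(B_{e,i})_{i\in W_n}$ consists of the neighborhoods in $E_e$ of the vertices of $W_n$. Since $E_e$ is simple and has the prescribed degrees, this is a regular list of $d_u$-subsets of $W_u$.

For arrays $c'$ and $c''$, and for count vectors $b'$ and $b''$, indexed by $P'$ and $P''$ respectively, define
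\begin{align*}
\tilde\gamma(c',c'')&=\log\sum_{x\in\{0,1\}^{W_n}}\exp\Big(\gamma(c',c_n[x])+\sum_{i\in W_n}\Big(\theta_n+\sum_{e\in P''}J_ec''_{e,i}\Big)x_i+\sum_{e\in\mathcal{L}}J_e\sum_{ij\in E_e}x_ix_j\Big),\\
\tilde F(b',b'')&=\log\sum_{y\in\{0,1\}^{d_n}}\exp\Big(F(b',|y|\one)+\Big(\theta_n+\sum_{e\in P''}J_eb''_e\Big)|y|+J\binom{|y|}2\Big).
\end{align*}
Here $c_n[x]$ is the part of the array $c[x]$ indexed by $P_n$. Both exponents are directionally convex in all their arguments jointly, because the weights $J_e$ are nonnegative. By Lemma \ref{lem:marginal}, $\tilde\gamma$ and $\tilde F$ are directionally convex.

Fix $c'$ and $c''$, and apply Lemma \ref{lem:oneclass} to $W_n$, the function $\gamma(c',\cdot)$, and $F_s=F((c')^*(s),\cdot)$. The increments of $F_s$ are nonincreasing in $s$, because $(c')^*$ is nonincreasing and $F$ is directionally convex. For the vectors $\theta^j$, take the constant vector $\theta_n$ and the vectors $(J_ec''_{e,i})_{i\in W_n}$. The lemma gives
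\[\tilde\gamma(c',c'')\leq k\int_0^1\tilde F\big((c')^*(s),(c'')^*(s)\big)\,ds.\]
So the induction hypothesis applies to $\tilde\gamma$ and $\tilde F$, with the classes $1,\ldots,n-1$ and the fields and pairs that involve only those classes. Once the definitions of $\tilde\gamma$ and $\tilde F$ are substituted, its conclusion is the desired inequality.
\end{proof}

\section{Pseudo-covers and the Partition Function}\label{sec:main}

We now deduce the main theorem from Theorem \ref{thm:blocks}. We then apply it to weighted covers, to the Bethe approximation, and to independent sets.

\subsection{Log-supermodularity and Pseudo-covers}

\begin{theorem}\label{thm:main}
If $G$ is a log-supermodular block model and $H$ is a $k$-pseudo-cover of $G$, then
\[Z(H)\leq Z(G)^k.\]
\end{theorem}
\begin{proof}
Discard any loop at a class of size one, since it contributes no potentials. If one of the remaining potentials vanishes identically, then $Z(H)=0$. Otherwise, replace each potential $\psi$ with $\sum_y\psi(y)\prod_i\varepsilon^{|x_i-y_i|}$, where $0<\varepsilon<1$. The new potential is positive and has the same symmetries. It is log-supermodular, being a marginal of a log-supermodular function, and it tends to $\psi$ as $\varepsilon\to0$. So we may assume that all potentials are positive.

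A pair potential is now the product of $e^{J_ex_ix_j}$, with $J_e\geq0$, and a function of each variable; for a loop, the two functions can be taken equal. The degrees in $H$ and $G$ agree, so these functions can be absorbed into the $\phi_v$ in the same way in both models. Rescaling $\phi_v$ affects both sides equally, so we may take $\phi_v(x)=e^{\theta_vx}$. The unary and pair potentials then contribute $e^{U^H}$ to $f^H$ and $e^{U^G}$ to $f^G$.

By symmetry, $\log\psi_\alpha$ is a function $\Psi_\alpha$ of the numbers of ones in its classes. By log-supermodularity, $\Psi_\alpha$ is directionally convex. Let $P$ consist of the pairs $(\alpha,v)$ with $v\in\alpha$. Let $B_{(\alpha,v),\ell}$ be the set of variables of $W_v$ in the $\ell$-th copy of $\psi_\alpha$. These lists are regular. Put
\[\gamma(c)=\sum_\alpha\sum_{\ell=1}^{k\mu_\alpha}\Psi_\alpha\big((c_{(\alpha,v),\ell})_{v\in\alpha}\big),\qquad F(b)=\sum_\alpha\mu_\alpha\Psi_\alpha\big((b_{(\alpha,v)})_{v\in\alpha}\big).\]
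Lemma \ref{lem:sort}(a), applied to each $\Psi_\alpha$, gives the hypothesis of Theorem \ref{thm:blocks}. The conclusion of that theorem is $Z(H)\leq Z(G)^k$.
\end{proof}

Our first application requires no symmetry of the base model. Let $G$ be a pairwise model on a graph $(V,E)$ with positive log-supermodular potentials. Given a doubly stochastic $k\times k$ matrix $A_{uv}$ for each edge, define a model $G^A$ on $V\times\{1,\ldots,k\}$ by
\[f^{G^A}(x)=\prod_{v\in V}\prod_{i=1}^k\phi_v(x_{v,i})\prod_{uv\in E}\prod_{i,j=1}^k\psi_{uv}(x_{u,i},x_{v,j})^{A_{uv}(i,j)}.\]
Permutation matrices give exactly the $k$-covers of $G$. Let $G[d]$ be the model in which every matrix is $d\times d$ with all entries equal to $1/d$, and put $Z_d(G)=Z(G[d])^{1/d}$.

\begin{corollary}\label{cor:spread}
Let $d$ be a positive integer. If all entries of the matrices $A_{uv}$ are at most $1/d$, then
\[Z(G^A)\leq Z_d(G)^k,\]
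and the bound is attained whenever $d$ divides $k$. Moreover, $Z(G)=Z_1(G)\geq Z_2(G)\geq\cdots$, and all of these inequalities are strict unless every $\psi_{uv}$ is a product of unary functions.
\end{corollary}
\begin{proof}
Each matrix $dA_{uv}$ has entries in $[0,1]$, and its rows and columns sum to $d$. The vertices of the polytope of such matrices are $0/1$ matrices, by the total unimodularity of bipartite incidence matrices. By H\"older's inequality, $\log Z(G^A)$ is convex in $A$, so it suffices to treat the case in which every $dA_{uv}$ is a $0/1$ matrix. Then $G^A$ is a $(k/d)$-pseudo-cover of the block model $G[d]$, and Theorem \ref{thm:main} applies. Disjoint copies of $G[d]$ give equality.

Applying the bound to $G[d+1]$ gives $Z_{d+1}(G)\leq Z_d(G)$. Suppose that some $\psi_{uv}$ is not a product. The constant matrix with entries $d/(d+1)$ is not a vertex of the polytope, so the convex combination above involves two different matrices on the edge $uv$. The corresponding functions $\log f^{G^A}$ have different quadratic terms, and hence H\"older's inequality is strict.
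\end{proof}

The Bethe approximation does not distinguish a log-supermodular block model from its pseudo-covers. Theorem \ref{thm:main} therefore identifies the pseudo-cover on which the approximation is worst.

\begin{corollary}\label{cor:bethe}
If $G$ is a log-supermodular block model and $H$ is a $k$-pseudo-cover of $G$, then
\[\ZB(G)^k=\ZB(H)\leq Z(H)\leq Z(G)^k.\]
Over all pseudo-covers, $Z(H)^{1/k}$ has infimum $\ZB(G)$ and maximum $Z(G)$.
\end{corollary}
\begin{proof}
In view of Theorems \ref{thm:vontobel}, \ref{thm:ruozzi}, and \ref{thm:main}, only the equality needs proof.

We first show that $\ZB(K)=\ZB(G')^s$ for any $s$-cover $K$ of a log-supermodular model $G'$. Copying $\tau$ along the covering map gives $\ZB(K)\geq\ZB(G')^s$. For the reverse inequality, let $R$ be any $M$-cover of $G'$. The fiber product $K'$ of $K$ and $R$ over $G'$ is an $M$-cover of $K$ and an $s$-cover of $R$. By Theorem \ref{thm:ruozzi},
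\[\ZB(K)^M\leq\ZB(K')\leq Z(K')\leq Z(R)^s.\]
Thus $\ZB(K)^{M/s}$ is at most the average of $Z(R)$, and Theorem \ref{thm:vontobel} gives $\ZB(K)\leq\ZB(G')^s$.

It now suffices to find a model that is both an $s$-cover of $H$ and a $ks$-cover of $G$. We use Leighton's construction \cite{leighton}. Color the nodes of both factor graphs by their index $v$, $\alpha$, or $e$. If $G$ has $n_a>0$ nodes of color $a$, then $H$ has $kn_a$. In both graphs, every node of color $a$ has the same number $r_{ab}$ of neighbors of color $b$. Let $s$ be a common multiple of all the $n_a$ and all the nonzero numbers $n_ar_{ab}=n_br_{ba}$.

Take $s/n_a$ copies of each pair $(i,j)$, where $i$ is a node of $G$ and $j$ is a node of $H$, both of color $a$. Take $s/(n_ar_{ab})$ copies of each pair consisting of an $ab$-edge of $G$ and an $ab$-edge of $H$. The copies of edge pairs at $(i,j)$ form a complete bipartite multigraph between the $ab$-edges at $i$ and those at $j$. This multigraph splits into $s/n_a$ perfect matchings, and we attach one matching to each copy of $(i,j)$. The resulting graph is an $s$-cover of $H$ and a $ks$-cover of $G$. The potentials copied from the two models agree, because they are symmetric within classes.
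\end{proof}

\subsection{Independent Sets}

Exchanging $0$ and $1$ on one side of a bipartite graph makes the independent set constraint log-supermodular, as in \cite[Section 4.2]{ruozzi12}. This gives a sharp bound for graphs with a prescribed pattern of degrees.

\begin{corollary}
Let $\Gamma$ be a bipartite graph on $\{1,\ldots,n\}$. Let $H$ be a simple graph with vertex classes $W_v$ of sizes $kd_v$. Suppose that each vertex of $W_u$ has exactly $d_v$ neighbors in $W_v$ when $uv$ is an edge of $\Gamma$, and has no other neighbors. Then, for all $\lambda_1,\ldots,\lambda_n\geq0$,
\[\sum_{I\text{ independent in }H}\ \prod_v\lambda_v^{|I\cap W_v|}\leq\Big[\sum_{I\text{ independent in }\Gamma}\ \prod_{v\in I}\big((1+\lambda_v)^{d_v}-1\big)\Big]^k,\]
with equality when $k=1$.
\end{corollary}
\begin{proof}
The bracket is the partition function of the graph obtained from $\Gamma$ by replacing each vertex $v$ with $d_v$ copies. After the exchange of states, this is a log-supermodular block model, and $H$ is a $k$-pseudo-cover of it.
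\end{proof}

For example, let $\Gamma$ be the hexagon and let every $d_v$ be $2$, so that $H$ is $4$-regular. If $H$ has $N$ vertices, then it has at most $154^{N/12}\approx1.522^N$ independent sets. Kahn's bound \cite{kahn01} gives $31^{N/8}\approx1.536^N$. Theorem \ref{thm:ruozzi}, applied to $H$ as a cover of the hexagon with doubled edges, gives $18^{N/6}\approx1.619^N$.

\subsection{The Role of the Hypotheses}

Write $\sigma_i=2x_i-1$. The cycle $C_m$ with pair potential $1+t\sigma_i\sigma_j$ satisfies $Z(C_m)^{1/m}=2(1+t^m)^{1/m}$, and $C_3$ is a block model with one class. For $-1<t<0$, this quantity is larger for $C_6$ than for $C_3$, so log-supermodularity cannot be dropped. For $0<t<1$, it is strictly decreasing in $m$. Comparing the double edge $C_2$ with $C_3$ shows that the graphs $E_e$ must be simple. Comparing $C_3$ with $C_5$ shows that a transitive symmetry of $G$ is not a substitute for interchangeable variables.

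Finally, the theorem does not extend from potentials on all pairs of a class to potentials on all triples. Let $G$ have ten variables, with the log-supermodular potential $\exp(\varepsilon(\sigma_i\sigma_j+\sigma_i\sigma_l+\sigma_j\sigma_l))$ on every triple $\{i,j,l\}$. Let $H$ have $26$ variables, grouped into $13$ pairs, with the same potential on every triple that contains one of the pairs. In both models each variable lies in $36$ triples, and no triple is repeated. If $D_{ij}$ is the number of triples containing $i$ and $j$, then $\log Z$ divided by the number of variables is
\[\log2+\frac{\varepsilon^2}4\sum_{j\neq i}D_{ij}^2+O(\varepsilon^3),\]
where $i$ is any variable. The sum is $9\cdot8^2=576$ for $G$ and $24^2+24\cdot2^2=672$ for $H$. So $Z(H)>Z(G)^{26/10}$ for small $\varepsilon>0$.

\section{Conclusions}

For a log-supermodular block model, the inequality $Z(H)\leq Z(G)^k$ depends only on the degrees of $H$ and on the absence of repeated edges. Among all such $H$, the model $G$ itself has the largest partition function per variable, and its Bethe approximation is the infimum. Since positive powers preserve log-supermodularity, the same holds at every positive temperature.

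Two extensions remain open. Our proof of Theorem \ref{thm:product} uses the fact that the state of a block is a single count, and we do not know whether the theorem holds for variables with more than two ordered values. We also do not know whether Theorem \ref{thm:main} extends to models in which the interchangeable objects are groups of variables, such as two cliques joined by a perfect matching.

\end{document}
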